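# A rule of signs for smoothed normal maps of linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Harker and Pınar proposed a continuation method for complementarity problems in which the normal map is smoothed by a probability density. Its trajectory is known to be monotone under $P_0$-type assumptions. This paper asks what remains true for a linear complementarity problem of order $n$ whose matrix has only $k$ negative principal minors. For the interior point smoothing function, the smoothed equation has at most $k$ solutions with negative Jacobian determinant. For almost every homotopy vector, the trajectory then meets each level of the homotopy parameter at most $2k+1$ times, and this bound is attained. No other symmetric, piecewise continuous density with finite mean admits a bound in terms of $k$ alone: there are problems with $k=1$ whose trajectory meets a level $\lfloor n/2\rfloor$ times. For the neural network, normal and uniform smoothing functions, there are such problems with exponentially many crossings, although the unsmoothed problem has at most three solutions. As a by-product, systems of $n$ trinomials are obtained that have exponentially many positive roots and an Itenberg–Roy number of at most three.

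*Keywords:* Linear complementarity problem; Continuation method; Normal map; Descartes' rule of signs

## 1. Introduction

Let $\mathbf f(\mathbf x)=\mathbf M\mathbf x+\mathbf q$, where $\mathbf M$ is a real $n\times n$ matrix. The linear complementarity problem $LCP[\mathbf M,\mathbf q]$ asks for a vector $\mathbf x$ with

$$\mathbf x\ge \mathbf 0,\qquad \mathbf f(\mathbf x)\ge \mathbf 0,\qquad \mathbf x^{\mathrm T}\mathbf f(\mathbf x)=0 .$$

Chen, Harker and Pınar [1] approach this problem, and its nonlinear version, through the normal map. They replace the plus function by a plus-smooth function $p$ of Chen and Mangasarian [2], which is determined by a probability density $d$. The result is the Smooth Normal Map Equation (SNME)

$$\mathbf h(\mathbf z,u)=(1-u)\,\mathbf f(\mathbf p(\mathbf z,u\mathbf a))-\mathbf p(-\mathbf z,u\mathbf a)+u\mathbf b=\mathbf 0. \tag{1}$$

Here $\mathbf a$ and $\mathbf b$ are fixed vectors, both taken to be positive in this paper. The method follows the trajectory $T$ that leaves the unique solution at $u=1$, in the framework of Kojima, Megiddo and Mizuno [3].

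Suppose that $\mathbf M$ has no negative principal minor. If $d$ has infinite support, then (1) has at most one solution at each level $u$ [1, Proposition 4]; see also [4] for the interior point homotopy. For finite support, the same holds when all principal minors are positive [1, Proposition 5]. Outside these classes, $T$ may turn back, and [1] gives no estimate of how often it returns to a level.

Without smoothing, there is an obvious estimate. Each nonsingular principal submatrix supports at most one nondegenerate solution, and the index of that solution is the sign of the minor [5]. Thus $k$ negative minors allow at most $k$ solutions of negative index. If the determinant is negative and all other principal minors are positive, a theorem of Kojima and Saigal [6] shows that the LCP has at most three solutions. After smoothing, a solution no longer belongs to a submatrix, and this way of counting is lost.

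This paper asks whether the count survives, and shows that it does for exactly one density, up to scale. Densities are assumed to be symmetric and piecewise continuous with finite mean.

* For the interior point plus-smooth function, (1) has at most $k$ solutions of negative index at each level. For almost every $\mathbf b$, the trajectory meets each level at most $2k+1$ times. Both bounds are sharp.
* For every other density, there are problems with a single negative principal minor, and an open set of vectors $\mathbf b$, for which $T$ meets the level $u=1/2$ at least $\lfloor n/2\rfloor$ times.
* For the other three examples of [1], the number $\lfloor n/2\rfloor$ can be replaced by $2^{\lfloor (n-2)/4\rfloor}$ (uniform) or $2^{\lfloor (n-2)/8\rfloor}$ (neural network and normal).

The first statement is a multivariate rule of signs. Rules of this type are known for systems in which certain products of minors all have one sign, where they give uniqueness [7], and for systems supported on circuits [8]. Bihan [9] has recently given rules for general sparse systems in terms of the maximal minors of the coefficient and exponent matrices. Three-solution theorems for cyclic feedback loops follow from conditions related to the Schwarzian derivative [10]. To our knowledge, no dimension-free bound in terms of the number of negative principal minors has been given for a smoothed complementarity problem with $k\ge1$. The third statement bears on a conjecture of Itenberg and Roy [11], which was disproved by Li and Wang [12]. We show that no function of the Itenberg–Roy number bounds the number of positive roots.

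Section 2 collects the required properties of plus-smooth functions. Section 3 proves the rule of signs and its sharpness. Section 4 contains the constructions for other densities and the application to trinomial systems.

Vectors and matrices are set in boldface, $\mathbf 1$ is the vector of ones, and $\mathbf e_i$ is the $i$th unit vector. For $\alpha\subseteq\{1,\dots,n\}$, put $m_\alpha=\det\mathbf M_{\alpha\alpha}$. The empty minor $m_\emptyset=1$ counts as a positive principal minor. The matrix $\mathbf M$ is an *almost $P$-matrix* if $\det\mathbf M<0$ and all other principal minors are positive. It is *strictly semimonotone* if $\max_i x_i(\mathbf M\mathbf x)_i>0$ for all nonzero $\mathbf x\ge\mathbf 0$. The symbol $\nabla\mathbf h$ denotes the Jacobian with respect to $\mathbf z$. A solution is *regular* if $\det\nabla\mathbf h\ne0$, and its *index* is the sign of this determinant.

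## 2. Plus-smooth functions

The plus-smooth function of a density $d$ can be written as

$$p(z,u)=\int_{-\infty}^{\infty}(z-ut)_+\,d(t)\,\mathrm dt ,$$

and $\mathbf p(\mathbf z,u\mathbf a)$ has components $p(z_i,ua_i)$. Two assumptions of [1] are in force throughout:

(C1) $d$ is symmetric and piecewise continuous, with finitely many pieces;

(C2) $\int|t|\,d(t)\,\mathrm dt<\infty$.

Write $p(z)=p(z,1)$, so that $p(z,u)=u\,p(z/u)$. The function $p$ is convex and $C^1$, its derivative is the distribution function of $d$, and

$$p(z)-p(-z)=z,\qquad \lim_{z\to\infty}p(-z)=0 .$$

Moreover, $p(z,u)$ is nondecreasing in $u\ge0$, because the integral is convex and even in $u$.

Let $s=\sup\{z:p(-z)>0\}\in(0,\infty]$ be the right end of the support of $d$. On $(-s,s)$ we have $0<p'<1$, and $p$ maps this interval onto $(0,s)$. Hence the relation

$$\phi(p(z))=p(-z),\qquad -s<z<s,$$

defines a function $\phi:(0,s)\to(0,s)$. The examples of [1] are as follows.

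**Example 1.** Neural network function: $p(z)=\log(1+\mathrm e^{z})$. Here $s=\infty$ and $\mathrm e^{-x}+\mathrm e^{-\phi(x)}=1$.

**Example 2.** Interior point function: $p(z)=(z+\sqrt{z^2+4c^2})/2$, with a scale $c>0$. Here $s=\infty$ and $\phi(x)=c^2/x$.

**Example 3.** Normal function: $d$ is the standard normal density.

**Example 4.** Uniform function: $d=1$ on $[-1/2,1/2]$.

**Proposition 1.**

1. *$\phi$ is a $C^1$ bijection of $(0,s)$ with $\phi'<0$ and $\phi(\phi(x))=x$. Moreover, $\phi'(x)\to0$ as $x\uparrow s$.*
2. *If $1/\phi'$ and $\phi/\phi'$ are both polynomials on $(0,s)$, then $p$ is an interior point function.*

**Proof.** Result (1) follows from the definition and the formula $\phi'(p(z))=-p'(-z)/p'(z)$.

Under the hypothesis of Result (2), $\phi$ is rational. Being an involution, it has degree one. By Result (1), the polynomial $1/\phi'$ is unbounded on $(0,s)$, so $s=\infty$. A Möbius function with $\phi(0+)=\infty$ and $\phi(\infty)=0$ has the form $c^2/x$. Thus $p(z)p(-z)=c^2$, which together with $p(z)-p(-z)=z$ gives Example 2. □

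Let $S$ be the set of solutions $(\mathbf z,u)\in\mathbb R^n\times(0,1]$ of (1). At $u=1$ there is exactly one solution, and it is regular with index $+1$. The trajectory $T$ is the connected component of $S$ that contains this point. With $\mathbf x=\mathbf p(\mathbf z,u\mathbf a)$ and $\mathbf y=\mathbf p(-\mathbf z,u\mathbf a)$, we have $\mathbf z=\mathbf x-\mathbf y$, and (1) reads

$$\mathbf y=(1-u)\mathbf f(\mathbf x)+u\mathbf b. \tag{2}$$

**Lemma 1.**

1. *If $\mathbf M$ is strictly semimonotone, then $S$ is bounded, uniformly for $\mathbf b$ in compact subsets of the positive orthant.*
2. *If $S$ is bounded, then $\mathbf h(\cdot,u)$ has degree one on all large balls for every $u\in(0,1]$, and $T$ meets every such level.*

**Proof.** By compactness, there is $\gamma>0$ with $\max_i x_i(\mathbf M\mathbf x)_i\ge\gamma\|\mathbf x\|^2$ for all $\mathbf x\ge\mathbf 0$. Suppose that $\|\mathbf x\|\to\infty$ along a sequence of solutions. On a subsequence, $x_i\to\infty$ and $f_i(\mathbf x)\to\infty$ for some fixed $i$. By (2), eventually $y_i\ge b_i$. On the other hand, $z_i\to\infty$, so $y_i\le p(-z_i,a_i)\to0$. This contradiction shows that $\mathbf x$ is bounded. Then so are $\mathbf y$ and $\mathbf z$.

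For Result (2), the degree is one at $u=1$ and is invariant under the homotopy. By the Leray–Schauder continuation principle [13], a connected set of solutions joins the level $1$ to any given level in $(0,1)$. This set lies in $T$. □

We do not use the boundedness result [1, Proposition 3], since the $R_0$-property alone is not sufficient. For instance, $S$ is unbounded for $n=1$ and $f(x)=-x-1$.

## 3. The interior point plus-smooth function

In Theorems 1 and 2, $p$ is the function of Example 2, and $\mathbf M$ is an arbitrary matrix with $k$ negative and $\ell$ positive principal minors.

### 3.1. Solutions at a fixed level

The idea is to attach to each solution a vector indexed by the principal minors, in such a way that different solutions are orthogonal. The count then comes from the inertia of a quadratic form, as in Hermite's method for counting real roots.

**Theorem 1.** *For each $u\in(0,1)$, the SNME has at most $k$ regular solutions of index $-1$ and at most $\ell$ regular solutions of index $+1$.*

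**Proof.** Put $\mu_i=(cua_i)^2$, so that $y_i=\mu_i/x_i$. For positive vectors $\mathbf x,\mathbf x'$, define

$$K(\mathbf x,\mathbf x')=\det\Big[(1-u)\mathbf M+\operatorname{diag}\Big\{\frac{\mu_i}{x_ix_i'}\Big\}\Big].$$

Expansion in principal minors gives

$$K(\mathbf x,\mathbf x')=\sum_\alpha m_\alpha\,v_\alpha(\mathbf x)\,v_\alpha(\mathbf x'),\qquad v_\alpha(\mathbf x)=(1-u)^{|\alpha|/2}\prod_{i\notin\alpha}\frac{\sqrt{\mu_i}}{x_i}. \tag{3}$$

Let $\mathbf z\ne\mathbf z'$ be two solutions, so that $\mathbf x\ne\mathbf x'$. Subtracting the two instances of (2), we obtain

$$(1-u)\big(\mathbf M(\mathbf x-\mathbf x')\big)_i=\frac{\mu_i}{x_i}-\frac{\mu_i}{x_i'}=-\frac{\mu_i}{x_ix_i'}(x_i-x_i').$$

Therefore $K(\mathbf x,\mathbf x')=0$. On the other hand,

$$\nabla\mathbf h=\big[(1-u)\mathbf M+\operatorname{diag}\{\mu_i/x_i^2\}\big]\operatorname{diag}\{p'(z_i,ua_i)\},$$

so the index of a regular solution is the sign of $K(\mathbf x,\mathbf x)$.

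Consider the form $Q(\mathbf v)=\sum_\alpha m_\alpha v_\alpha^2$ on $\mathbb R^{2^n}$. Any $N$ solutions of index $-1$ give $N$ vectors $\mathbf v(\mathbf x)$ that are pairwise $Q$-orthogonal and satisfy $Q<0$. These vectors are linearly independent, and $Q$ is negative definite on their span. Since $Q\ge0$ on a coordinate subspace of codimension $k$, it follows that $N\le k$. The same argument applied to $-Q$ proves the second bound. □

If $k=0$, the sum in (3) is positive, and there cannot be two solutions. This recovers the uniqueness result of [1] for affine $\mathbf f$ and the interior point function.

### 3.2. Returns of the trajectory $T$

**Theorem 2.**

1. *For almost every $\mathbf b>\mathbf 0$, the trajectory $T$ has at most $2k+1$ points at each level $u\in(0,1]$.*
2. *If $S$ is bounded, in particular if $\mathbf M$ is strictly semimonotone, then the SNME has at most $2k+1$ regular solutions at each level $u\in(0,1]$.*

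**Proof.** The mapping $(\mathbf h-u\mathbf b)/u$ is analytic on $\mathbb R^n\times(0,\infty)$ and does not depend on $\mathbf b$. By Sard's theorem, $-\mathbf b$ is a regular value of it for almost every $\mathbf b$. For such $\mathbf b$, the set $T$ is a half-open analytic arc $(\mathbf z(t),u(t))$, parametrized by arc length, with $u(0)=1$ and $\dot u(0)<0$. As usual in continuation methods [14], the determinant

$$\Delta=\det\begin{pmatrix}\nabla\mathbf h&\partial\mathbf h/\partial u\\ \dot{\mathbf z}^{\mathrm T}&\dot u\end{pmatrix}$$

does not vanish on $T$, and Cramer's rule gives $\det\nabla\mathbf h=\dot u\,\Delta$. At $t=0$ this shows that $\Delta<0$. Hence every point with $\dot u>0$ is a regular solution of index $-1$.

Suppose that $u(t)=u_0$ for $2k+2$ values of $t$. These values bound $2k+1$ intervals, and by analyticity $u$ is not constant on any of them. Either $u$ rises above $u_0$ on $k+1$ of the intervals, or it falls below $u_0$ on $k+1$ of them. Choose a regular value $u_1$ of $u(\cdot)$, slightly above $u_0$ in the first case and slightly below it in the second. Each of these $k+1$ intervals contains a point with $u=u_1$ and $\dot u>0$. This contradicts Theorem 1 and proves Result (1).

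For Result (2), fix $u<1$. Any finite set of regular solutions persists under a small change of $\mathbf q$. By Sard's theorem, the change can be chosen so that all solutions in a large ball are regular. By Lemma 1, their indices add up to one. At most $k$ of the indices are negative, so there are at most $2k+1$ solutions. □

### 3.3. Sharpness of the bounds

The following lemma places a given family of solutions on the trajectory. It holds for every density and will be used again in Section 4. Let

$$\mathbf G(\mathbf w)=\mathbf M\mathbf p(\mathbf w)-\mathbf p(-\mathbf w)+\mathbf r. \tag{4}$$

A *guiding curve* for $\mathbf G$ is a continuous curve $\mathbf w(t)$, $t\in\mathbb R$, with the following properties. It satisfies $w_n(t)=t$ and contains all zeros of $\mathbf G$. Along it, $G_1,\dots,G_{n-1}$ vanish and have a nonsingular Jacobian with respect to $w_1,\dots,w_{n-1}$.

**Lemma 2.** *Let $\mathbf G$ have a guiding curve and $N$ regular zeros. For $\Lambda>0$, put*

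$$\mathbf a=\mathbf 1,\qquad \mathbf b^\Lambda=\mathbf 1+\Lambda\mathbf e_n,\qquad \mathbf f(\mathbf x)=2\mathbf M\mathbf x+\mathbf r-\mathbf b^\Lambda .$$

*Suppose that, for each $\Lambda$, the set $S$ is bounded uniformly for $\mathbf b$ near $\mathbf b^\Lambda$. Then there is a $\Lambda$ such that, for all $\mathbf b$ near $\mathbf b^\Lambda$, the trajectory $T$ contains $N$ regular solutions at the level $u=1/2$.*

**Proof.** Substitute $\mathbf z=u\mathbf w$, $\mathbf b=\mathbf b^\Lambda+\boldsymbol\rho$ and $u=1/(2-\eta\theta)$, where $\eta=1/\Lambda$. Then $\mathbf h/u$ becomes

$$\mathbf H(\mathbf w,\theta)=\mathbf G(\mathbf w)+\theta\mathbf e_n+\boldsymbol\rho-\frac{\eta\theta}{2-\eta\theta}\,\mathbf M\mathbf p(\mathbf w)-\eta\theta(\mathbf r-\mathbf 1).$$

This expression is $C^1$ in all variables, also at $\eta=0$. The level $u=1/2$ corresponds to $\theta=0$, where $\mathbf H=\mathbf G+\boldsymbol\rho$. In particular, the zeros of $\mathbf G$ are bounded, say $|w_n|<R$.

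For $\eta=0$ and $\boldsymbol\rho=\mathbf 0$, the mapping $\mathbf H$ vanishes on the compact arc

$$\Gamma(t)=\big(\mathbf w(t),-G_n(\mathbf w(t))\big),\qquad |t|\le R .$$

Along this arc, its Jacobian with respect to $(w_1,\dots,w_{n-1},\theta)$ is block triangular and nonsingular. By the implicit function theorem and compactness, there is a tube

$$U=\{(\mathbf w,\theta):|w_n|\le R,\ \|(\mathbf w,\theta)-\Gamma(w_n)\|<\delta\}$$

in which, for all small $\eta$ and $\boldsymbol\rho$, the zeros of $\mathbf H$ form the graph of a continuous function of $w_n\in[-R,R]$. Fix such an $\eta>0$ with $|\eta\theta|<1$ on $U$. The graph then corresponds to a connected subset of $S$.

As $\boldsymbol\rho\to\mathbf 0$, the zeros of $\mathbf G+\boldsymbol\rho$ remain bounded, so they approach the zero set of $\mathbf G$. For small $\boldsymbol\rho$, all points of $S$ at the level $1/2$ therefore lie on the graph. By Lemma 1, $T$ contains one of them, and hence it contains them all. The $N$ regular zeros of $\mathbf G$ persist for small $\boldsymbol\rho$. □

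**Proposition 2.** *Let $p$ be the interior point function with $c=1$, and let $\mathbf a=\mathbf 1$. For every $k\ge1$, there is a problem of order $2k$ with $k$ negative and $k+1$ positive principal minors that has the following property. For an open set of vectors $\mathbf b$, the set $S$ is bounded and $T$ contains $2k+1$ regular solutions at the level $1/2$. Thus all bounds in Theorems 1 and 2 are attained.*

**Proof.** Let $n=2k$, and consider the partial fraction expansion

$$R(X)=\nu_n\frac{\prod_{i=1}^{n+1}(X-i)}{\prod_{j=0}^{n-1}(X+j)}=\nu_nX+r_n-\frac1X+\sum_{j=1}^{n-1}\frac{\nu_j}{X+j},$$

where $\nu_n>0$ is chosen to make the residue at $0$ equal to $-1$. For $j<n$, the residue $\nu_j$ has the sign $(-1)^{j+1}$. Define

$$M_{jn}=1,\quad r_j=j\quad(j<n),\qquad M_{nj}=\nu_j\quad(j\le n),$$

and let the other entries of $\mathbf M$ be zero. The nonzero principal minors are $m_\emptyset=1$, $m_{\{n\}}=\nu_n$ and $m_{\{j,n\}}=-\nu_j$ for $j<n$. Exactly $k$ of them are negative and $k+1$ are positive.

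Put $X=p(w_n)>0$. For $j<n$, the equation $G_j=0$ reads $p(-w_j)=X+j$. These equations define a guiding curve, on which $p(w_j)=1/(X+j)$ and $G_n=R(X)$. The simple zeros $1,\dots,n+1$ of $R$ give $2k+1$ regular zeros of $\mathbf G$.

It remains to check the boundedness required in Lemma 2. For $j<n$ we have $f_j(\mathbf x)=2x_n+j-1\ge0$. Hence $y_j\ge ub_j$ on $S$, and $x_j=u^2/y_j\le1/b_j$. If $x_n\to\infty$, then $f_n(\mathbf x)\to\infty$, so eventually $y_n\ge b_n$. This contradicts $x_ny_n\le1$. The bounds are locally uniform in $\mathbf b$, and Lemma 2 applies. □

## 4. Other plus-smooth functions

We now allow a single negative principal minor. For $n\ge2$, let $N_n(d)$ be the supremum of the integers $N$ with the following property:

> There are a strictly semimonotone almost $P$-matrix $\mathbf M$ of order $n$, a vector $\mathbf q$, and a nonempty open set of vectors $\mathbf b>\mathbf 0$ for which, with $\mathbf a=\mathbf 1$, the trajectory $T$ contains $N$ regular solutions at the level $1/2$.

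Theorem 2 gives $N_n(d)\le3$ for the interior point function. The unsmoothed problem obeys the same bound. Indeed, the inverse of an almost $P$-matrix has all nonempty principal minors negative, and an LCP with such a matrix has at most three solutions [6]. Exchanging $\mathbf x$ and $\mathbf f(\mathbf x)$, we see that $LCP[\mathbf M,\mathbf q]$ has at most three solutions for every $\mathbf q$.

### 4.1. Increasing networks

Let $J$ be a compact interval. An *increasing network* of size $m$ on $J$ consists of the input $\psi_0(t)=t$ and the units

$$\psi_j=\sigma_j\,\phi\Big(\lambda_j-\sigma_j\sum_{i<j}c_{ji}\psi_i\Big),\qquad j=1,\dots,m. \tag{5}$$

Here $\sigma_j=\pm1$, $\lambda_j\in\mathbb R$ and $c_{ji}\ge0$. Every argument of $\phi$ must lie in $(0,s)$ for all $t\in J$. An *output* of the network is a function

$$F=\lambda+\sum_{i=0}^m c_i\psi_i,\qquad \lambda\in\mathbb R,\quad c_i\ge0 .$$

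Let $\mathcal N_m(J)$ be the set of outputs of networks of size $m$. Its members are $C^1$ and nondecreasing.

An output of one network can serve as the input of another, and the sizes add. Composition with increasing affine maps requires no further units. Reversing all signs $\sigma_j$ shows that $-F(-t)\in\mathcal N_m(-J)$ whenever $F\in\mathcal N_m(J)$.

The next result shows that feeding the output back into the input costs only one negative principal minor, whatever the size of the network.

**Proposition 3.** *Let $F\in\mathcal N_m(J)$, and suppose that $F(t)-t$ is alternately positive and negative at $N+1$ points of $J$. Then $N_n(d)\ge N$ for all $n\ge m+2$.*

**Proof.** By adding constant units, we may assume that $n=m+2$. After conjugating $F$ by an increasing affine map, we may assume that $J\subset(0,s)$. A small perturbation makes $c_m$ and all $c_{j,j-1}$ positive. By Sard's theorem, a further small change of $\lambda$ makes $0$ a regular value of $F(t)-t$. The alternation of signs persists, so $F$ has $N$ fixed points at which $F'\ne1$.

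*Closing the loop.* Add the two equations

$$\psi_{m+1}=-\phi\Big(\lambda+\sum_{i=0}^m c_i\psi_i\Big),\qquad \psi_0=\phi(-\psi_{m+1}). \tag{6}$$

Since $\phi$ is an involution, they say that $t=F(t)$. They have the form (5), with $\sigma_{m+1}=-1$, $\sigma_0=1$ and one backward weight $c_{0,m+1}=1$.

Index coordinates by $0,\dots,m+1$. Let $\mathbf C=(c_{ji})$ be the matrix of all weights, and put $\boldsymbol\Sigma=\operatorname{diag}\{\sigma_j\}$. If $x_j$ denotes the argument of $\phi$ in the $j$th equation, then (5) and (6) become

$$\mathbf x=\boldsymbol\lambda+\mathbf A\,\phi(\mathbf x),\qquad \mathbf A=-\boldsymbol\Sigma\mathbf C\boldsymbol\Sigma, \tag{7}$$

where $\phi$ acts componentwise. The $N$ fixed points give $N$ distinct solutions of (7). These solutions are regular. Indeed, a solution of the linearized equations is determined by its component $\dot\psi_0$, and (6) forces $\dot\psi_0=F'(t)\dot\psi_0$.

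*The principal minors.* Every cycle in the directed graph of $\mathbf C$ passes through the vertex $0$. Hence, for nonempty $\alpha$, only permutations consisting of a single cycle contribute to

$$\det\mathbf A_{\alpha\alpha}=\det(-\mathbf C_{\alpha\alpha}).$$

Each contribution is a product of weights times $(-1)^{|\alpha|}(-1)^{|\alpha|-1}=-1$. Thus all nonempty principal minors of $\mathbf A$ are nonpositive. The cycle $0\to1\to\dots\to m+1\to0$ shows that $\det\mathbf A<0$.

Let $\mathbf M_0=\mathbf A^{-1}$. By Jacobi's identity, its principal minor on $\alpha$ equals the complementary principal minor of $\mathbf A$ divided by $\det\mathbf A$. So $\det\mathbf M_0<0$, and all other principal minors of $\mathbf M_0$ are nonnegative. Consequently, $\mathbf M=\mathbf M_0+\epsilon\mathbf I$ is an almost $P$-matrix for small $\epsilon>0$.

This matrix is strictly semimonotone. Let $\mathbf x\ge\mathbf 0$ be nonzero. If $\mathbf x$ has a zero component, the principal submatrix on its support is a $P$-matrix, so $x_i(\mathbf M\mathbf x)_i>0$ for some $i$ [5]. If $\mathbf x>\mathbf 0$, note that $\mathbf e_0^{\mathrm T}\mathbf A=\mathbf e_{m+1}^{\mathrm T}$. This gives $(\mathbf M\mathbf x)_{m+1}=x_0+\epsilon x_{m+1}>0$.

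*Passing to the trajectory.* Put $\mathbf r=-\mathbf M_0\boldsymbol\lambda$ in (4). For $\epsilon=0$ and $\mathbf x=\mathbf p(\mathbf w)\in(0,s)^n$, we have

$$\mathbf G(\mathbf w)=\mathbf M_0\big(\mathbf x-\boldsymbol\lambda-\mathbf A\phi(\mathbf x)\big).$$

Thus $\mathbf G$ has $N$ regular zeros, and they persist for small $\epsilon>0$.

Fix the last variable. The Jacobian of the other components of $\mathbf G$ with respect to the other variables has the form $\mathbf M'\mathbf D+\mathbf I-\mathbf D$, where $\mathbf M'$ is a $P$-matrix and $\mathbf D$ is diagonal with entries in $[0,1]$. All such matrices are nonsingular [1, Lemma 2], and by compactness their inverses are uniformly bounded. By Hadamard's theorem [15], these components define a diffeomorphism of $\mathbb R^{n-1}$. Its unique zero depends continuously on the last variable and traces a guiding curve. Lemmas 1 and 2 complete the proof. □

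### 4.2. Failure of the rule for every other density

**Theorem 3.** *If $p$ is not an interior point function, then $N_n(d)\ge\lfloor n/2\rfloor$ for all $n\ge2$.*

**Proof.** By Proposition 1, there is $e\in\{0,1\}$ such that the continuous function $\chi=\phi^e/\phi'$ is not a polynomial on $(0,s)$. Let $V\subset C[0,1]$ be the span of the functions

$$t\mapsto\chi(\xi+\beta t),\qquad 0<\xi<\xi+\beta<s .$$

We first show that $V$ is infinite-dimensional, by the argument of Leshno, Lin, Pinkus and Schocken [16]. Otherwise, a nonzero signed measure $\nu$ on $[0,1]$ annihilates $V$, and $\int t^j\,\mathrm d\nu\ne0$ for some $j$. Let $\chi_\delta$ be the convolution of $\chi$ with a mollifier supported in $(-\delta,\delta)$. For $\xi\in(\delta,s-\delta)$ and small $\beta>0$,

$$\int\chi_\delta(\xi+\beta t)\,\mathrm d\nu(t)=0 .$$

Differentiating $j$ times in $\beta$ and letting $\beta\downarrow0$ gives $\chi_\delta^{(j)}(\xi)=0$. Thus $\chi$ is a locally uniform limit of polynomials of degree less than $j$, a contradiction.

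Let $m=\lfloor n/2\rfloor-1$. Choose $m$ functions $\chi(\xi_l+\beta_lt)$ that, together with $1$ and $t$, are linearly independent. Their matrix of values at some $m+2$ points of $[0,1]$ is nonsingular. Hence some combination

$$g(t)=\gamma+\gamma_0t+\sum_{l=1}^m\gamma_l\,\chi(\xi_l+\beta_lt)$$

is alternately $+1$ and $-1$ at these points.

For small $\epsilon>0$, write $X_l=\xi_l+\beta_lt$ and define

$$F_l(t)=\frac1{\beta_l}\Big[\phi\big(\phi(X_l)+\epsilon\gamma_l\beta_l\,\phi(X_l)^e\big)-\xi_l\Big].$$

This function belongs to $\mathcal N_2([0,1])$: the first unit is $-\phi(X_l)$, and it enters the second with weight $1$ or $1+\epsilon\gamma_l\beta_l>0$. Since $\phi'(\phi(x))=1/\phi'(x)$, we have

$$F_l(t)=t+\epsilon\gamma_l\,\chi(X_l)+o(\epsilon).$$

Therefore

$$F(t)=\frac1{m+1}\Big[t+\epsilon(\gamma+\gamma_0t)+\sum_{l=1}^mF_l(t)\Big]=t+\frac{\epsilon}{m+1}\,g(t)+o(\epsilon)$$

belongs to $\mathcal N_{2m}([0,1])$. For small $\epsilon$, Proposition 3 applies with $N=m+1$. □

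Theorems 2 and 3 together characterize the interior point function.

**Corollary 1.** *Let $d$ satisfy (C1) and (C2). The number of regular solutions of the SNME at one level is bounded, over all strictly semimonotone problems, by a function of the number of negative principal minors alone if and only if $p$ is an interior point function.*

### 4.3. Exponentially many returns

Much more is true under either of the following assumptions.

(T1) $s<\infty$, and $d(t)$ has a positive finite limit as $t\uparrow s$.

(T2) $s=\infty$, and there is a function $\delta(z)>0$ such that, for every real $t$,

$$\frac{p(-z+\delta(z)t)}{p(-z)}\to\mathrm e^t\qquad\text{as } z\to\infty .$$

Example 4 satisfies (T1). Assumption (T2) is a tail condition of Gumbel type. It holds in Example 1 with $\delta=1$, because $p(-z)\sim\mathrm e^{-z}$. It holds in Example 3 with $\delta=1/z$, because $p(-z)\sim d(z)/z^2$.

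**Lemma 3.** *Let $\kappa=1$ under (T1) and $\kappa=2$ under (T2). On every compact interval $J\subset(0,\infty)$, the function $v\mapsto v^2$ is a uniform limit of members of $\mathcal N_\kappa(J)$.*

**Proof.** Assume (T1), and let $d_0$ be the limit of $d$ at $s$. As $z\uparrow s$,

$$p(-z)=\int_z^s(t-z)\,d(t)\,\mathrm dt\sim\tfrac12d_0(s-z)^2,\qquad s-p(z)=s-z-p(-z)\sim s-z .$$

Hence $2\phi(s-\epsilon v)/(d_0\epsilon^2)\to v^2$ uniformly on $J$ as $\epsilon\downarrow0$. This uses one unit.

Now assume (T2). Write $\delta=\delta(z)$ and $R_z(t)=p(-z+\delta t)/p(-z)$. By convexity,

$$\frac{\delta\,p'(-z)}{p(-z)}=R_z'(0)\ge1-R_z(-1)\to1-\mathrm e^{-1}.$$

Since $p'(-z)\to0$, it follows that $p(-z)/\delta\to0$. Consider the increasing functions

$$L_z(v)=\frac{p(z)-\phi(p(-z)v)}{\delta},\qquad E_z(t)=\frac{\phi(p(z)-\delta t)}{p(-z)} .$$

They are inverse to each other, and each uses one unit. From $\phi(p(-z)R_z(t))=p(z-\delta t)$ and $p(x)=x+p(-x)$, we obtain

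$$L_z(R_z(t))=t-\frac{p(-z)}{\delta}\big(R_z(t)-1\big)\to t .$$

Since $R_z(t)\to\mathrm e^t$ and $L_z$ is increasing, $L_z\to\log$ locally uniformly on $(0,\infty)$. Hence $E_z$ is defined on any given compact set for large $z$, and $E_z\to\exp$ locally uniformly. Thus $E_z(2L_z(v))\to v^2$ uniformly on $J$. □

Repeated folding is a standard way to make a small network oscillate exponentially often; see, for example, [17]. An increasing network cannot fold its input. We therefore carry a signal and its negative as two small perturbations of the identity, as in the dual-rail simulation of negation in monotone circuits.

**Theorem 4.** *For all $n\ge2$,*

$$N_n(d)\ge2^{\lfloor(n-2)/4\rfloor}\ \text{ under (T1)},\qquad N_n(d)\ge2^{\lfloor(n-2)/8\rfloor}\ \text{ under (T2)}.$$

**Proof.** On $[-1,1]$, define $Q_0(t)=t$ and $Q_{j+1}=2Q_j^2-1$. Then $Q_j$ is the Chebyshev polynomial of degree $2^j$. It is bounded by one in absolute value and is alternately $+1$ and $-1$ at $2^j+1$ points. Put

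$$\epsilon_0=1,\qquad\epsilon_{j+1}=\epsilon_j^2/24,\qquad A_j^\pm(t)=t\pm\epsilon_jQ_j(t).$$

Thus $A_0^+=2t$, $A_0^-=0$ and $|A_j^\pm|\le2$.

Let $g_+(v)=(3+v)^2$ and $g_-(v)=-g_+(-v)=-(3-v)^2$. Direct expansion gives

$$\begin{aligned}
24A_{j+1}^+&=g_+(A_j^+)+g_+(A_j^-)+2g_-(t)-\epsilon_j^2,\\
24A_{j+1}^-&=g_-(A_j^+)+g_-(A_j^-)+2g_+(t)+\epsilon_j^2 .
\end{aligned}\tag{8}$$

Apart from the constant terms, all coefficients in (8) are positive. For $m\ge1$, computing $A_m^+$ takes $4m$ evaluations of $g_\pm$: two for $g_\pm(t)$, four in each of the first $m-1$ steps, and two in the last step.

By Lemma 3, both $g_+$ and $g_-$ are uniform limits of members of $\mathcal N_\kappa([-5/2,5/2])$. Substitute such approximations into (8). By induction on $j$, the arguments stay in $[-5/2,5/2]$ when the approximations are accurate enough, and the computed functions converge uniformly to $A_j^\pm$. Hence $A_m^+$ is a uniform limit of members of $\mathcal N_{4\kappa m}([-1,1])$. This is also true for $m=0$.

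Since $A_m^+(t)-t=\epsilon_mQ_m(t)$, a close enough approximation satisfies the hypothesis of Proposition 3 with $N=2^m$. Take $m=\lfloor(n-2)/(4\kappa)\rfloor$. □

The results for one negative principal minor are compared in the following table.

| Plus-smooth function | Solutions of the LCP | $N_n(d)$ |
|---|---|---|
| Interior point | at most 3 | at most 3 |
| Uniform | at most 3 | at least $2^{\lfloor(n-2)/4\rfloor}$ |
| Neural network or normal | at most 3 | at least $2^{\lfloor(n-2)/8\rfloor}$ |
| Any other satisfying (C1) and (C2) | at most 3 | at least $\lfloor n/2\rfloor$ |

### 4.4. Application to trinomial systems

Consider $n$ real Laurent polynomials in $n$ variables. Give each term a generic height $\omega$, and associate with a term of exponent $\mathbf k$ the affine function $\omega+\mathbf k^{\mathrm T}\mathbf t$. Count the points $\mathbf t\in\mathbb R^n$ at which, for every polynomial, the minimum of these functions is attained by exactly two terms with coefficients of opposite signs. The *Itenberg–Roy number* is the maximum of this count over all generic heights.

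It was conjectured in [11] that this number bounds the number of nondegenerate positive roots. Products of the counterexample in [12] exceed it by an exponential factor, but their Itenberg–Roy numbers grow exponentially as well. The next result keeps the number bounded.

**Corollary 2.** *For every $n\ge2$, there is a system of $n$ real trinomials in $n$ variables that has at least $2^{\lfloor(n-2)/8\rfloor}$ nondegenerate positive roots and an Itenberg–Roy number of at most three.*

**Proof.** Apply Theorem 4 to Example 1, and rescale the SNME at $u=1/2$. We obtain an almost $P$-matrix $\mathbf M$ and a vector $\mathbf r$ for which $\mathbf M\mathbf x+\mathbf r=\phi(\mathbf x)$ has the stated number of regular solutions. After a small perturbation, the entries of $\mathbf M$ are nonzero rationals with a common denominator $L$. Put $\zeta_i=\mathrm e^{-x_i/L}$. Since $\mathrm e^{-x}+\mathrm e^{-\phi(x)}=1$, the solutions become nondegenerate positive roots of

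$$\zeta_i^{L}+\mathrm e^{-r_i}\prod_{j=1}^n\zeta_j^{LM_{ij}}-1=0,\qquad i=1,\dots,n .$$

Only the constant terms are negative. Every point counted in the Itenberg–Roy number therefore satisfies

$$\min\{Lt_i+\omega_i,\ L(\mathbf M\mathbf t)_i+\omega_i'\}=0,\qquad i=1,\dots,n,$$

where $\omega_i$ and $\omega_i'$ are differences of heights. Thus $L\mathbf t+\boldsymbol\omega$ solves $LCP[\mathbf M,\boldsymbol\omega'-\mathbf M\boldsymbol\omega]$, which has at most three solutions. □

## 5. Summary and future research

For $P$-matrices, all plus-smooth functions give a monotone trajectory. This paper shows that a single negative principal minor is enough to separate them. The interior point function retains the rule of signs of the unsmoothed problem, and among densities satisfying (C1) and (C2) it is the only one with a bound in terms of $k$ alone. With the neural network, normal and uniform functions, smoothing can turn a problem with at most three solutions into one whose trajectory returns to a level exponentially often.

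The lower bounds are worst-case results. They give no control over the size of the data, and the open set of vectors $\mathbf b$ is chosen together with the problem. It would be useful to know whether the same behavior occurs for well-conditioned data and $\mathbf a=\mathbf b=\mathbf 1$, the choice made in the experiments of [1]. Theorem 2 bounds the returns to each level, and we have not bounded the total number of turning points. Finally, it remains open whether $N_n(d)$ grows exponentially for every density other than the interior point density, or whether some tails give polynomial growth.
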